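# SETH-Tight Bounds for MRE Inference in Terms of Target Blanket Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Most Relevant Explanation (MRE) maximizes the Generalized Bayes Factor over the $(d+1)^n-1$ partial instantiations of $n$ target variables with $d$ states. The exact algorithms of Zhu and Yuan (2016) prune this space using the target blankets of the evidence, without a worst-case guarantee. This paper determines how much the blankets can save when their union contains at most $\beta n$ targets. If the union has $R$ joint states, a randomized algorithm solves MRE in any network with $O(R(2^n+nd))$ inference calls. More precisely, the number of calls has an explicit exponential base $\varphi_d(\beta)$, which equals $2d^\beta$ for $\beta\le 1/2$ and reaches $d+1$ at $\beta=d/(d+1)$. Under the Strong Exponential Time Hypothesis (SETH), this base is optimal for the running time, for every $d\ge2$ and $\beta>0$. The lower bound holds on trees whose blankets are disjoint single targets and whose auxiliary variables may have many states. On these trees we match it deterministically, and we also obtain the optimal trade-off between time and accuracy.

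## 1. Introduction

A Bayesian network can explain an observation by assigning values to some of its target variables. Most Relevant Explanation (MRE) chooses both the variables and their values by maximizing the Generalized Bayes Factor (GBF) (Yuan, Lim, & Lu, 2011b). With $n$ targets of $d$ states, there are $(d+1)^n-1$ candidates.

Zhu and Yuan (2016) gave branch-and-bound algorithms for this task. They divide the evidence into groups, each separated from the remaining targets by a *target blanket*, and bound GBF using a table for each blanket. Their bounds are cheap when every blanket is small. This raises the question of how far any algorithm can improve on exhaustive search when the blankets are small.

We answer the question in terms of the *union* of the blankets. Suppose that it contains at most $\beta n$ targets. With $H$ denoting binary entropy, define

$$
\varphi_d(\beta)=\begin{cases}2d^{\beta}, & 0\le\beta\le \frac12,\\[2pt] 2^{H(\beta)}d^{\beta}, & \frac12\le\beta\le \frac d{d+1},\\[2pt] d+1, & \frac d{d+1}\le\beta\le1.\end{cases}\tag{1}
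$$

This function is continuous, and it is strictly increasing until it reaches $d+1$. Table 1 lists some values.

| | $\beta=1/4$ | $\beta=1/2$ | $\beta=2/3$ | $\beta=3/4$ | $\beta=1$ |
|---|---|---|---|---|---|
| $d=2$ | 2.378 | 2.828 | 3 | 3 | 3 |
| $d=3$ | 2.632 | 3.464 | 3.931 | 4 | 4 |
| $d=4$ | 2.828 | 4 | 4.762 | 4.963 | 5 |

Table 1: The base $\varphi_d(\beta)$.

We first show that, up to polynomial factors, $\varphi_d(\beta)^n$ inference calls suffice for a randomized algorithm in any network. Our main result is that, under the Strong Exponential Time Hypothesis (SETH), no algorithm has a running time with a smaller base, for any $d\ge2$ and $\beta\in(0,1]$. The lower bound holds on *diagnostic trees*, in which every blanket is a single target and inference takes polynomial time. Auxiliary variables in these trees may have many states. On this class we attain the base deterministically. Thus, under SETH, exhaustive search can be improved exponentially exactly when $\beta<d/(d+1)$.

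We prove two further results for diagnostic trees, with lower bounds again under SETH. First, the optimal base for relative error $d^{-\alpha n}$ is $\varphi_d(\min\{\alpha,\beta\})$. Second, base 2 is already necessary for one evidence variable whose blanket is one three-state target.

Section 2 gives definitions and reviews earlier work. Section 3 presents the algorithms, and Section 4 proves the matching lower bound. Section 5 treats the smallest blankets, and Section 6 discusses the scope of the results.

## 2. Background

This section defines MRE and the cover of the evidence, and collects the results that we use.

### 2.1 Most Relevant Explanation

Let $\mathbf M$ be a set of $n$ targets with at most $d$ states each, and let $\mathbf e$ be evidence with $p(\mathbf e)>0$. All other variables are auxiliary. Networks are given by tables of rational numbers, and $O^*$ hides factors polynomial in the length of this description.

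For a partial instantiation $\mathbf x$ of $\mathbf M$, write $q(\mathbf x)=p(\mathbf x|\mathbf e)$. Its *belief update ratio* is $r(\mathbf x)=q(\mathbf x)/p(\mathbf x)$. An *inference call* computes one value $p(\mathbf x)$ or $q(\mathbf x)$.

**Definition 1.** *An* explanation *is a partial instantiation $\mathbf x$ of $\mathbf M$ with $0<p(\mathbf x)<1$. Its score is*

$$
GBF(\mathbf x)=\frac{p(\mathbf e|\mathbf x)}{p(\mathbf e|\bar{\mathbf x})}=\frac{q(\mathbf x)(1-p(\mathbf x))}{p(\mathbf x)(1-q(\mathbf x))}=1+\frac{r(\mathbf x)-1}{1-q(\mathbf x)},\tag{2}
$$

*which is infinite if $q(\mathbf x)=1$. An* MRE *is an explanation with the maximum score $\Lambda$. An explanation is* $\varepsilon$-optimal *if its score is at least $(1-\varepsilon)\Lambda$.*

### 2.2 Target Blankets and Their Cover

The minimal target blanket decomposition partitions the evidence variables into sets $\mathbf E_i$. Each has a minimal set of targets $TB(\mathbf E_i)$ that d-separates it from the other targets and evidence. Consequently $p(\mathbf e|\mathbf M)=\prod_i p(\mathbf e_i|TB(\mathbf E_i))$ (Zhu & Yuan, 2016, Section 3.2).

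**Definition 2.** *The* cover *is $\mathbf B=\bigcup_i TB(\mathbf E_i)$, and $R\le d^{|\mathbf B|}$ is its number of joint states. A* row *is a full instantiation $\mathbf t$ of $\mathbf B$ with $p(\mathbf t)>0$.*

The likelihood depends on the targets only through $\mathbf B$. Hence every partial instantiation $\mathbf x$ and row $\mathbf t$ satisfy

$$
q(\mathbf x,\mathbf t)=p(\mathbf x,\mathbf t)\,r(\mathbf t).\tag{3}
$$

In particular, $r(\mathbf x)$ is an average of the ratios of the rows. If these ratios are all equal, every explanation scores 1, and we exclude this trivial case. Every row is then an explanation. A row $\mathbf t^*$ with the largest ratio $r^*$ satisfies $\Lambda\ge GBF(\mathbf t^*)\ge r^*>1$.

**Definition 3.** *A* diagnostic tree *is a network in which every node has at most one parent, every evidence variable is a leaf whose parent is a target, and no two evidence variables share a parent. The cardinalities of auxiliary variables are unrestricted.*

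The blankets of a diagnostic tree are disjoint singletons, and an inference call takes polynomial time. We can also find $\mathbf t^*$ in polynomial time: replace each positive entry in the tables of the non-evidence nodes by 1, and run max-product propagation.

### 2.3 Existing Results on MRE and Related Problems

Yuan, Lim, and Littman (2011a) proved that MRE is NP-hard, and that its decision version with a prescribed explanation size is $NP^{PP}$-complete. Besides the exact algorithms MPBnd and SPBnd (Zhu & Yuan, 2016), there are local search, Monte Carlo, and beam search methods (Yuan et al., 2011a; Zhu & Yuan, 2017). We know of no published bound on the exponential base of MRE in terms of its blankets.

Our algorithms draw on three ideas from pattern mining: level-wise enumeration of frequent patterns (Agrawal & Srikant, 1994), sampling (Toivonen, 1996), and convexity bounds on scores (Morishita & Sese, 2000; Nijssen, Guns, & De Raedt, 2009). Raising a likelihood to a power is known in statistics as data cloning (Lele, Dennis, & Lutscher, 2007).

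The closest lower bounds are the SETH bounds with base 2 for Hitting Set (Cygan et al., 2016) and base 3 for detecting hazards in circuits (Komarath & Saurabh, 2020). The latter encodes truth assignments by blocks of partial assignments with prescribed symbol counts, following Chandra and Markowsky (1978). We use such blocks too. A hidden variable that selects a clause is familiar from hardness proofs for MAP (Park & Darwiche, 2004; de Campos, 2011). Lemma 4 below is a version of the mutual covering argument for broadcast channels (Marton, 1979; El Gamal & van der Meulen, 1981).

### 2.4 Tools for Lower Bounds

SETH states that there is no $\xi>0$ such that, for every $k$, satisfiability of $k$-CNF formulas with $N$ variables is decidable in time $O(2^{(1-\xi)N})$ (Impagliazzo & Paturi, 2001). We use three published results.

- **Sparsification** (Impagliazzo, Paturi, & Zane, 2001). For all $k$ and $\xi>0$ there is a constant $C$ with the following property. A $k$-CNF formula with $N$ variables can be rewritten, in time $O^*(2^{\xi N})$, as a disjunction of at most $2^{\xi N}$ $k$-CNF formulas on these variables, each with at most $CN$ clauses.
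- **Hitting Set** (Cygan et al., 2016). Under SETH, a minimum hitting set of a family of subsets of an $N$-element set cannot be found in time $O^*(c^N)$ for any $c<2$.
- **Janson's inequality** (Janson, Łuczak, & Ruciński, 2000, Theorem 2.14). Select the elements of a finite set independently, and fix a family of subsets. Let $\Delta_0$ be the expected number of members that are fully selected. Let $\Delta_1$ be the expected number of ordered pairs of intersecting members, equal pairs included, that are both fully selected. Then the probability that no member is fully selected is at most $\exp(-\Delta_0^2/(2\Delta_1))$.

## 3. Algorithms Based on the Cover

An MRE may use targets outside the cover, so scoring the rows is not enough. However, an MRE must score at least as well as every row. We show that this forces it to have probability of order at least $1/R$ under a suitable distribution.

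### 3.1 Counting Candidates

Distinct instantiations of the same set of targets are disjoint events. Under any distribution, the number of partial instantiations with probability at least $1/Q$ is therefore at most

$$
\Phi(Q)=\sum_{s=0}^n\binom ns\min\{d^s,Q\}\le Q\,2^n.
$$

**Lemma 1.** *For $0\le\beta\le1$, we have $\Phi(d^{\beta n})\le(n+1)\varphi_d(\beta)^n$.*

*Proof.* The term with $s=\sigma n$ is at most $(2^{H(\sigma)}d^{\min\{\sigma,\beta\}})^n$. The function $2^{H(\sigma)}$ has maximum 2 and decreases for $\sigma\ge1/2$. The function $2^{H(\sigma)}d^\sigma$ increases up to $\sigma=d/(d+1)$, where it attains its maximum $d+1$. In the three cases of Equation 1, the bound on the term is thus largest at $\sigma=1/2$, $\sigma=\beta$, and $\sigma=d/(d+1)$, respectively. □

### 3.2 One Sample per Row

**Theorem 1.** *If an explanation $\mathbf x$ scores higher than every row, then $\sum_{\mathbf t}p(\mathbf x|\mathbf t)>1$, where the sum is over the rows.*

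*Proof.* Let $\lambda$ be the best score of a row, so that $1<\lambda<\infty$. The function $f(z)=\lambda z/(1+(\lambda-1)z)$ is concave, and $f(0)=0$. By Equation 2, an explanation $\mathbf y$ scores at most $\lambda$ if and only if $q(\mathbf y)\le f(p(\mathbf y))$.

Put $a_{\mathbf t}=p(\mathbf x|\mathbf t)$ and suppose that $\sum_{\mathbf t}a_{\mathbf t}\le1$. Apply Equation 3 and Jensen's inequality, placing the remaining weight at 0:

$$
q(\mathbf x)=\sum_{\mathbf t}a_{\mathbf t}q(\mathbf t)\le\sum_{\mathbf t}a_{\mathbf t}f(p(\mathbf t))\le f\Big(\sum_{\mathbf t}a_{\mathbf t}p(\mathbf t)\Big)=f(p(\mathbf x)).
$$

Thus $GBF(\mathbf x)\le\lambda$, a contradiction. □

Theorem 1 leads to the following algorithm.

**Algorithm 1** Solving MRE with One Sample per Row

- **Step 1:** For each row $\mathbf t$, independently draw a full instantiation $\mathbf m_{\mathbf t}$ from $p(\mathbf M|\mathbf t)$.
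- **Step 2:** For each nonempty $\mathbf X\subseteq\mathbf M$, list all instantiations of $\mathbf X$ if $d^{|\mathbf X|}\le R$. Otherwise, list the restrictions of the samples to $\mathbf X$.
- **Step 3:** Return the listed explanation with the highest score.

**Theorem 2.** *In any Bayesian network, Algorithm 1 makes $O(ndR+\Phi(R))$ inference calls and returns an MRE with probability at least $0.63$. For fixed $d$ and $|\mathbf B|\le\beta n$, the number of calls is $O^*(\varphi_d(\beta)^n)$.*

*Proof.* Drawing a sample one target at a time takes $O(nd)$ calls. Step 2 lists at most $\Phi(R)$ candidates, and Lemma 1 gives the last claim.

Every row is listed. If no row is optimal, fix an MRE $\mathbf x$. It is listed whenever some sample extends it. By Theorem 1, the probability that none does is

$$
\prod_{\mathbf t}(1-p(\mathbf x|\mathbf t))\le\exp\Big(-\sum_{\mathbf t}p(\mathbf x|\mathbf t)\Big)<\exp(-1)<0.37.\qquad\square
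$$

### 3.3 A Deterministic Breadth-First Search

To avoid randomness, we raise the belief update ratios to a power. For an integer $\tau\ge0$, define the distribution

$$
q_\tau(\mathbf x)=\frac{\sum_{\mathbf t}q(\mathbf x,\mathbf t)\,r(\mathbf t)^\tau}{\sum_{\mathbf t}q(\mathbf t)\,r(\mathbf t)^\tau},\qquad q_0=q.
$$

Let $D$ be the product of the denominators of all entries in the network's tables.

**Theorem 3.** *In any Bayesian network, every MRE $\mathbf x$ satisfies $q_\tau(\mathbf x)\ge1/(2R)$ for some $\tau\in\{0,1,2,4,8,\ldots\}$ with $\tau\le D^3$.*

*Proof.* If $q(\mathbf x)\ge1/2$, take $\tau=0$. Otherwise $\Lambda$ is finite. Put $a=1-1/\Lambda$ and $z=aq(\mathbf x)\in(0,1/2)$, and choose a power of two $\tau\ge1$ with $1/4<\tau z\le1/2$.

By Equation 2, every explanation $\mathbf y$ satisfies $r(\mathbf y)/\Lambda\le1-aq(\mathbf y)$, with equality for $\mathbf x$. Since $y\exp(-y)\le3/8$ for all $y\ge0$,

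$$
\sum_{\mathbf t}q(\mathbf t)\Big(\frac{r(\mathbf t)}\Lambda\Big)^{\tau}\le\sum_{\mathbf t}q(\mathbf t)\exp(-a\tau q(\mathbf t))\le\frac{3R}{8a\tau}.
$$

By Equation 3 and Jensen's inequality,

$$
\sum_{\mathbf t}q(\mathbf x,\mathbf t)\Big(\frac{r(\mathbf t)}\Lambda\Big)^{\tau}=\frac{p(\mathbf x)}{\Lambda^\tau}\sum_{\mathbf t}p(\mathbf t|\mathbf x)r(\mathbf t)^{\tau+1}\ge q(\mathbf x)(1-z)^\tau\ge q(\mathbf x)(1-\tau z).
$$

Dividing gives $q_\tau(\mathbf x)\ge 8\tau z(1-\tau z)/(3R)\ge1/(2R)$.

Every joint probability is a multiple of $1/D$. Hence $q(\mathbf x)\ge1/D$, and $a\ge1-1/r^*\ge p(\mathbf t^*,\mathbf e)-p(\mathbf t^*)p(\mathbf e)\ge1/D^2$. It follows that $\tau\le1/(2z)\le D^3$. □

**Theorem 4.** *Fix $d\ge2$ and $\alpha,\beta\in(0,1]$. On diagnostic trees with $|\mathbf B|\le\beta n$, an MRE can be found deterministically in time $O^*(\varphi_d(\beta)^n)$. Given $\varepsilon\in[d^{-\alpha n},1)$, an $\varepsilon$-optimal explanation can be found deterministically in time $O^*(\varphi_d(\min\{\alpha,\beta\})^n)$.*

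*Proof.* In a diagnostic tree, we compute $q_\tau$ by raising each evidence likelihood to the power $\tau+1$, running sum-product propagation, and normalizing. No subtraction occurs, and $\log D$ is at most the input length. Repeated squaring and floating-point arithmetic with polynomially long mantissas and exponents therefore estimate $q_\tau(\mathbf v)$ within a factor of 2 in polynomial time.

For each of the polynomially many values of $\tau$ in Theorem 3, search the partial instantiations breadth-first, adding targets in a fixed order. Discard a state and its subtree if its estimate is below $1/(4R)$, and score the surviving explanations exactly. Each survivor has $q_\tau\ge1/(8R)$. There are thus at most $8\Phi(R)$ survivors, each with at most $nd$ children. For the value of $\tau$ supplied by Theorem 3, an MRE and all its ancestors survive. Lemma 1 gives the first bound.

For the second bound we may assume $\alpha<\beta$. Score $\mathbf t^*$, and use the same search to score all explanations with $q\ge\varepsilon$. This takes time $O^*(\Phi(1/\varepsilon))$. If an MRE $\mathbf x$ is missed, then $q(\mathbf x)<\varepsilon$, and

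$$
\Lambda\le\frac{r(\mathbf x)}{1-q(\mathbf x)}\le\frac{r^*}{1-\varepsilon}\le\frac{GBF(\mathbf t^*)}{1-\varepsilon}.\qquad\square
$$

## 4. A Matching Lower Bound

We now encode a formula with $N$ variables in a diagnostic tree with about $N/\log_2\varphi_d(\beta)$ targets. There are two difficulties. The choice of which targets to omit must carry information, although the network assigns probabilities only to full instantiations. Also, a violated clause must lower the likelihood of the evidence, even when the clause concerns targets outside the cover.

### 4.1 From Scores to Probabilities

Our networks have an auxiliary root $Z$ with one *good* state. Its other states are *bad*. Write $g(\mathbf x)=p(\mathbf x|Z=\text{good})$. An explanation is *clean* if it has probability zero under every bad state, and *dirty* otherwise.

**Lemma 2.** *Let $\eta,\mu\in(0,1)$, $\ell>0$, and $\theta=\mu\eta/8$. Suppose that $p(Z=\text{good})=\theta$, that the evidence is independent of $Z$ given $\mathbf M$, and that the following hold.*

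1. *We have $p(\mathbf e|\mathbf m)=\ell$ for every full instantiation $\mathbf m$ possible under the good state, and $p(\mathbf e|\mathbf m)\le\theta\ell$ for every $\mathbf m$ possible under a bad state.*
2. *For every bad state $z$, each positive probability $p(\mathbf m,Z=z)$ is at least $\mu$.*
3. *Every explanation has $g(\mathbf x)\le1-\eta$.*

*Then $r^*\ge2$ and $\nu:=p(Z=\text{good}|\mathbf e)\ge1/2$. Every dirty explanation scores at most $r^*/2$, and every clean explanation scores*

$$
GBF(\mathbf x)=1+\frac{r^*-1}{1-\nu g(\mathbf x)}\ge r^*.\tag{4}
$$

*Proof.* Condition 1 gives $p(\mathbf e)\le2\theta\ell$. Thus $\nu=\theta\ell/p(\mathbf e)\ge1/2$ and $r^*=\ell/p(\mathbf e)\ge4/(\mu\eta)$.

A dirty $\mathbf x$ has $p(\mathbf x)\ge\mu$ and $1-q(\mathbf x)\ge\nu(1-g(\mathbf x))\ge\eta/2$. By Equation 2, it scores at most $2/(\mu\eta)\le r^*/2$. A clean $\mathbf x$ has $r(\mathbf x)=r^*$ and $q(\mathbf x)=\nu g(\mathbf x)$, which gives Equation 4. □

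In such a network, the MREs are the clean explanations that maximize $g$.

### 4.2 Blocks and Ports

The construction has rational parameters $1/2\le\sigma<\kappa<1$ and $0<\omega\le1$, and a block length $L$. They are constants, chosen in Section 4.5. We require that $L$ be even and that $L$ and $s=\sigma L$ be multiples of $d$.

The targets take values in $\Sigma=\{0,\ldots,d-1\}$. A string over $\Sigma$ is *balanced* if all symbols occur equally often. Let $A_j=j!/((j/d)!)^d$ be the number of balanced strings of length $j$. Since $A_L=d^{L-O(\log L)}$ and $\kappa>\sigma$, all sufficiently large $L$ satisfy

$$
A_L^{\kappa}\ge2d^s.\tag{5}
$$

We divide the targets into blocks of $L$ and put $\eta=1/n$. There are three kinds of block. Each has a distribution $g_j$ on $\Sigma^L$ and a *quota* for every symbol, as in Table 2. Plain and observed blocks are together called *wide*. Only targets in observed blocks will have evidence children.

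| Kind | Distribution $g_j$ | Quotas |
|---|---|---|
| plain | uniform on $\Sigma^L$ | $s/d$ for every symbol |
| observed | uniform on balanced strings | $s/d$ for every symbol |
| narrow | independent entries, each 0 with probability $1-\eta$ and otherwise uniform on $\Sigma\setminus\{0\}$ | $L/2$ for symbol 0, and 0 for the others |

Table 2: The three kinds of block.

A *point* is an element of $\Sigma^L$. A *pattern* is an element of $(\Sigma\cup\{*\})^L$, where $*$ marks an omitted target. A pattern *contains* the points obtained by filling its stars.

A pattern or point is *short* if some symbol occurs less often than its quota. It is *exact* if every symbol occurs exactly as often as its quota, and *long* otherwise. A pattern contains a short point if and only if it is short, since we may fill its stars with a symbol other than the deficient one.

**Lemma 3.** *All exact patterns of block $j$ have the same probability $\gamma_j$ under $g_j$. We have $\gamma_j\ge d^{-s}$ for wide blocks and $\gamma_j=(1-\eta)^{L/2}$ for narrow blocks. Every long pattern has probability at most $(1-\eta)\gamma_j$.*

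*Proof.* The values for plain and narrow blocks are immediate. For observed blocks, $\gamma_j=A_{L-s}/A_L$. This is at least $d^{-s}$ because

$$
A_{i+d}/A_i=(i+1)\cdots(i+d)/(i/d+1)^d\le d^d.
$$

A long pattern fixes at least one further entry of some exact pattern. Given the exact pattern, that entry is uniform in a wide block, by symmetry among the symbols. In a narrow block it has its unconditional distribution. In both cases, each value has probability at most $1-\eta$. □

A *port* of a block is a set of points, labeled by bit strings, such that every exact pattern contains precisely one of them. The pattern *reads* the label of that point.

A narrow block has one port, consisting of the points in $\{0,1\}^L$ with $L/2$ zeros. These points correspond bijectively to the exact patterns. We label them so that all strings of $b'=\lfloor\log_2\binom L{L/2}\rfloor$ bits occur.

A wide block has $F=\binom LsA_s$ exact patterns, which can exceed its number of points. We therefore give it two ports. Let

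$$
b=\Big\lfloor\log_2\frac{\sqrt F}{6dL}\Big\rfloor,
$$

and take $L$ large enough that $b\ge1$.

**Lemma 4.** *A wide block has two ports with $b$-bit labels such that every pair of labels is read by some exact pattern.*

*Proof.* For $a\in\{0,1\}$, let $P_a$ be the set of points in which each symbol other than $a$ occurs exactly $s/d$ times. An exact pattern $y$ contains precisely one point of $P_a$, namely the point $y^a$ obtained by filling all stars with $a$. The pair $(y^0,y^1)$ determines $y$, because the two points differ exactly at the stars.

The exact patterns are thus the $F$ edges of a simple bipartite graph between $P_0$ and $P_1$. By symmetry, both sides have the same size $V$, and all degrees equal $F/V$. Since the graph is simple, $V\ge\sqrt F$.

Give each vertex an independent uniform label among $Q=2^b$ choices. Fix a pair of labels $(c_0,c_1)$, and select the vertices of $P_a$ with label $c_a$. For the family of edges, the quantities in Janson's inequality satisfy $\Delta_0=F/Q^2$ and $\Delta_1\le\Delta_0+2F^2/(VQ^3)$. Hence

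$$
\frac{\Delta_1}{\Delta_0^2}\le\frac{Q^2}F+\frac{2Q}V\le\frac1{(6dL)^2}+\frac2{6dL}\le\frac1{2dL}.
$$

The probability that no pattern reads $(c_0,c_1)$ is at most $\exp(-dL)$. There are $Q^2\le F\le(d+1)^L<\exp(dL)$ pairs, so some labeling realizes all of them. □

Since $L$ is constant, such a labeling can be found in constant time.

### 4.3 Compiling a Formula into Tests

Let $\psi$ be a $k$-CNF formula with $N$ variables and at most $CN$ clauses. All parameters other than $N$ are fixed, and $N$ is sufficiently large. Define

$$
\iota=\frac{2b\omega+b'(1-\omega)}L,\qquad m=\Big\lceil\frac N{\iota L}\Big\rceil.\tag{6}
$$

The number $\iota$ will be the number of formula variables stored per target.

Distribute the variables among $\lceil(1-\omega)m\rceil$ narrow groups of size at most $b'$ and $2\lceil\omega m\rceil$ wide groups of size at most $b$. Two wide groups *conflict* if some clause has variables in both. There are $O(N)$ conflicting pairs. Choose a maximal collection of disjoint non-conflicting pairs of wide groups. The remaining wide groups conflict pairwise, so there are $O(\sqrt N)$ of them. Pair each of these with a new empty group.

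Create a narrow block for each narrow group and a wide block for each pair. Assign each group its own port, and assign its variables to distinct bits of the label. No clause involves both ports of one block. The number $w$ of wide blocks and the number $n$ of targets satisfy

$$
w=\omega m+O(\sqrt N),\qquad n=Lm+O(\sqrt N)=(1+o(1))N/\iota.\tag{7}
$$

Declare $\lceil\kappa w\rceil$ of the wide blocks observed and the rest plain.

A *test* consists of at most $k$ distinct blocks and one point for each. A partial instantiation *fails* the test if its pattern in each of these blocks contains the specified point. We use two kinds of test.

- **Quota tests:** For every block and every short point of that block, include the test consisting of this block and point.
- **Clause tests:** For every clause, consider the ports that hold its variables. Include every choice of one point from each of these ports whose labels together falsify the clause.

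There are $O(N)$ tests. If all patterns of a partial instantiation are exact, the labels it reads define a truth assignment. By Lemma 4 and the labeling of narrow ports, every truth assignment arises in this way. Call the instantiation a *solution* if all its patterns are exact and its assignment satisfies $\psi$.

**Lemma 5.** *A partial instantiation that fails no test has no short pattern. One whose patterns are all exact fails no test if and only if it is a solution.*

*Proof.* A quota test is failed exactly when some pattern is short. An exact pattern contains only one point of each port. An instantiation with exact patterns therefore fails a test of a given clause exactly when the labels it reads falsify that clause. □

### 4.4 Compiling the Tests into a Diagnostic Tree

Call a point *heavy* if the sum of its entries exceeds $L(d-1)/2$, the sum for a balanced point. Put $u=kLd$. The network has four layers.

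- **Root.** The bad states of $Z$ are the pairs $(T,J)$, where $T$ is a test and $J$ is a set of $u$ observed blocks not used by $T$. Let $S$ be their number, and put $\mu=(\eta/d)^n/(2S)$ and $\theta=\mu\eta/8$. The good state has probability $\theta$, and each bad state has probability $(1-\theta)/S$.
- **Block variables.** For each block $j$, the root has an auxiliary child $Y_j$ with values in $\Sigma^L$. Under the good state, $Y_j$ has distribution $g_j$. Under $(T,J)$, it equals the specified point if $j$ is used by $T$, is uniform on the heavy points if $j\in J$, and has distribution $g_j$ otherwise.
- **Targets.** Each $Y_j$ has $L$ target children, which copy its entries.
- **Evidence.** Each target $X_i$ in an observed block has a binary evidence child, with $p(e_i|X_i=a)=\theta^{a+1}$.

This is a diagnostic tree. It can be built in polynomial time because $u$ is constant. By Equation 7,

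$$
|\mathbf B|=L\lceil\kappa w\rceil=(\kappa\omega+o(1))n.\tag{8}
$$

We check the conditions of Lemma 2. Under the good state, the sum of the targets in $\mathbf B$ is constant, so the likelihood has a constant value $\ell$. Under $(T,J)$, the blocks of $T$ lower this sum by at most $kL(d-1)/2$, while those of $J$ raise it by at least $u$. The sum rises by at least 1, so the likelihood is at most $\theta\ell$. This proves Condition 1.

Each bad state has probability at least $1/(2S)$, and each positive entry in the table of $Y_j$ is at least $(\eta/d)^L$. This proves Condition 2. Finally, each value of each target has probability at most $1-\eta$ under $g$, which proves Condition 3.

Let $\Gamma=\prod_j\gamma_j$. Lemma 3 gives

$$
\Gamma\ge d^{-sw}(1-1/n)^{n/2}\ge d^{-sw}/2.\tag{9}
$$

An explanation could stay clean while failing a test, by excluding the heavy points from almost all observed blocks. The next lemma shows that the cover is large enough to make this unprofitable.

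**Lemma 6.** *Every solution is a clean explanation with $g=\Gamma$. For sufficiently large $N$, every other clean explanation has $g\le(1-\eta)\Gamma$.*

*Proof.* A partial instantiation with positive probability under $(T,J)$ fails $T$. The first claim thus follows from Lemmas 3 and 5.

Let $\mathbf x$ be a clean explanation. It has positive prior probability, so each of its patterns has positive probability under the corresponding $g_j$. There are two cases.

- **Case 1:** In fewer than $u+k$ observed blocks does the pattern of $\mathbf x$ contain a heavy point. Every pattern has a unique point of largest sum, obtained by filling its stars with $d-1$. A pattern without heavy points therefore contains at most one balanced point. In an observed block, it has probability at most $1/A_L$. Equations 5 and 9 give
$$
g(\mathbf x)\le A_L^{u+k-\kappa w}\le A_L^{u+k}(2d^s)^{-w}\le A_L^{u+k}2^{1-w}\Gamma.
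$$
For large $N$, this is at most $\Gamma/2\le(1-\eta)\Gamma$.

- **Case 2:** The pattern of $\mathbf x$ contains a heavy point in at least $u+k$ observed blocks. If $\mathbf x$ failed a test $T$, we could choose a set $J$ of $u$ such blocks outside $T$. Then $\mathbf x$ would have positive probability under $(T,J)$, although it is clean. So $\mathbf x$ fails no test. By Lemma 5, it has no short pattern, and it is either a solution or has a long pattern. In the latter case, Lemma 3 gives $g(\mathbf x)\le(1-\eta)\Gamma$. □

**Lemma 7.** *If $\psi$ is satisfiable and $N$ is sufficiently large, every explanation that is not a solution scores at most $(1-d^{-sw}/(8n))\Lambda$.*

*Proof.* Let $G(z)=1+(r^*-1)/(1-z)$. Lemmas 2 and 6 give $\Lambda=G(\nu\Gamma)\ge r^*\ge2$, and dirty explanations score at most $\Lambda/2$. For $0\le z'\le z<1$,

$$
G(z)-G(z')=\frac{(r^*-1)(z-z')}{(1-z)(1-z')}\ge(z-z')(G(z)-1).
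$$

A clean explanation that is not a solution therefore scores below $\Lambda$ by at least $\nu\eta\Gamma(\Lambda-1)\ge\eta\Gamma\Lambda/4$. Equation 9 completes the proof. □

### 4.5 The Optimal Base

**Theorem 5.** *Assume SETH. Fix $d\ge2$ and $\alpha,\beta\in(0,1]$, and consider diagnostic trees with $n$ targets of $d$ states and $|\mathbf B|\le\beta n$.*

1. *For $c<\varphi_d(\beta)$, no algorithm finds an MRE in time $O^*(c^n)$.*
2. *For $c<\varphi_d(\min\{\alpha,\beta\})$, no algorithm finds a $d^{-\alpha n}$-optimal explanation in time $O^*(c^n)$.*

*Proof.* The first statement follows from the second with $\alpha=1$. Suppose that an algorithm contradicts the second, where we may assume $c>1$.

By continuity, choose a rational $\rho$ with $0<\rho<\min\{\alpha,\beta,d/(d+1)\}$ and $\varphi_d(\rho)>c$. Put

$$
\sigma=\max\{\rho,1/2\},\qquad\omega=\rho/\sigma.
$$

Since $\sigma<1$ and $\sigma\omega<\beta$, there is a rational $\kappa\in(\sigma,1)$ with $\kappa\omega<\beta$. Stirling's formula gives

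$$
2b=L\big(H(\sigma)+\sigma\log_2d\big)-O(\log L),\qquad b'=L-O(\log L).
$$

As $L$ grows, the rate $\iota$ in Equation 6 therefore tends to

$$
\omega\big(H(\sigma)+\sigma\log_2d\big)+1-\omega=\log_2\varphi_d(\rho).
$$

To check this equality, note that the left side is $1+\rho\log_2d$ when $\rho\le1/2$, and $H(\rho)+\rho\log_2d$ otherwise.

Fix $L$ satisfying the requirements of Section 4.2 and $\iota>\log_2c$. Define $\xi>0$ by $(\log_2c)/\iota=1-3\xi$. None of these choices depends on the clause width.

Given any $k$ and a $k$-CNF formula with $N$ variables, apply sparsification with parameter $\xi$. Build the diagnostic tree for each resulting formula $\psi$. For large $N$, Equation 8 gives $|\mathbf B|\le\beta n$. Equation 7 gives $sw=(\rho+o(1))n$, and hence $d^{-sw}/(8n)>d^{-\alpha n}$.

By Lemma 7, the assumed algorithm returns a solution whenever $\psi$ is satisfiable. We can check in polynomial time whether its output is a solution. This decides the original formula in time

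$$
2^{\xi N}\,c^{(1+o(1))N/\iota}\,N^{O(1)}=O(2^{(1-\xi)N})
$$

for every $k$, contradicting SETH. □

Theorems 4 and 5 together locate the point at which the blankets stop helping.

**Corollary 6.** *Assume SETH, and fix $d\ge2$ and $\beta\in(0,1]$. On diagnostic trees with $|\mathbf B|\le\beta n$, MRE can be solved in time $O^*(c^n)$ for some $c<d+1$ if and only if $\beta<d/(d+1)$.*

The reduction is deterministic and verifies the answers it receives. Theorem 5 therefore extends to bounded-error randomized algorithms if SETH is assumed for such algorithms. Under that assumption, Algorithm 1 has the optimal running-time base for general networks with unit-cost inference calls, since those calls take polynomial time on trees.

## 5. The Smallest Covers

The base $\varphi_d(\beta)$ tends to 2 as $\beta$ tends to 0. We show that base 2 is necessary as soon as the cover has three states.

**Theorem 7.** *In any network with $R=2$, the row $\mathbf t^*$ is an MRE. Under SETH, MRE with $R=3$ cannot be solved in time $O^*(c^n)$ for any $c<2$. This holds for diagnostic trees with one evidence variable, whose parent has three states, and with all other targets binary.*

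*Proof.* Let $R=2$, and let $\mathbf t$ be the other row. Both $p(\mathbf e|\mathbf x)$ and $p(\mathbf e|\bar{\mathbf x})$ lie between $p(\mathbf e|\mathbf t)$ and $p(\mathbf e|\mathbf t^*)$. Hence $GBF(\mathbf x)\le p(\mathbf e|\mathbf t^*)/p(\mathbf e|\mathbf t)=GBF(\mathbf t^*)$.

For $R=3$, take nonempty sets $S_1,\ldots,S_m\subseteq\{1,\ldots,N\}$. Put $\eta=1/(4N)$, $\mu=2^{-N}/(2m)$, and $\theta=\mu\eta/8$. The root $Z$ is good with probability $\theta$ and is otherwise uniform on $\{1,\ldots,m\}$. Its children are binary targets $X_1,\ldots,X_N$ and a target $X_0$ with states $0,1,2$.

Under the good state, $X_0$ is uniform on $\{1,2\}$, and every other target is 0 with probability $1-\eta$. Under state $j$, we set $X_0=0$ and $X_i=1$ for $i\in S_j$, and the remaining targets are uniform. The evidence variable is a child of $X_0$. Its likelihood is $\theta/2$ if $X_0=0$, and $1/2$ otherwise.

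Lemma 2 applies, so the MREs are the clean explanations that maximize $g$. An explanation that mentions $X_0$, or sets another target to 1, has $g\le1/2$. Every remaining explanation sets the targets in some $I\subseteq\{1,\ldots,N\}$ to 0, and has $g=(1-\eta)^{|I|}\ge3/4$. It is clean exactly when $I$ meets every $S_j$.

The MREs are thus the minimum hitting sets. Since $n=N+1$, the lower bound for Hitting Set proves the claim. □

The bounds used by MPBnd and SPBnd do not always exploit a small cover. Take independent targets, of which the first $n-1$ are uniform on $d$ states. Let the last target in the search order be binary and have the only evidence child, and choose its prior so that $q(\mathbf t^*)<d^{-n}$. At a state $\mathbf v$ that omits this target, both bounds equal $1+(r^*-1)/(1-q(\mathbf v))$ (Zhu & Yuan, 2016, Theorems 4 and 8). This exceeds $\Lambda=GBF(\mathbf t^*)$ because $q(\mathbf v)>q(\mathbf t^*)$. Both algorithms therefore visit all $(d+1)^{n-1}-1$ such states, whereas Algorithm 1 lists at most $2^{n+1}$ candidates.

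## 6. Discussions and Conclusions

We have determined, under SETH, the exponential base of MRE as a function of the fraction of targets covered by the blankets. Small individual blankets make the belief ratio tables cheap, but do not by themselves permit a smaller base. A cover below the fraction $d/(d+1)$ does. The saving arises because every row is itself a competing explanation. For this reason, our algorithms count only genuine targets in the cover, and not the pseudo-targets introduced when blankets are split.

The lower bound concerns all algorithms. Under SETH, no improvement to merging, splitting, variable ordering, or the upper bounds on GBF can lower the worst-case base below $\varphi_d(\beta)$. This remains true on diagnostic trees, where the largest belief update ratio can be computed exactly in polynomial time.

Our hard networks use a root with polynomially many states, some deterministic tables, and very small probabilities. They do not conflict with the speedups that Zhu and Yuan observed on benchmark networks. The reductions do not determine the optimal base for trees in which all variables have bounded cardinality, or for networks whose probabilities are bounded away from zero.

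## References

Agrawal, R., & Srikant, R. (1994). Fast algorithms for mining association rules in large databases. In *Proceedings of VLDB*, pp. 487–499.

Chandra, A. K., & Markowsky, G. (1978). On the number of prime implicants. *Discrete Mathematics*, *24*(1), 7–11.

Cygan, M., Dell, H., Lokshtanov, D., Marx, D., Nederlof, J., Okamoto, Y., Paturi, R., Saurabh, S., & Wahlström, M. (2016). On problems as hard as CNF-SAT. *ACM Transactions on Algorithms*, *12*(3), Article 41.

de Campos, C. P. (2011). New complexity results for MAP in Bayesian networks. In *Proceedings of IJCAI*, pp. 2100–2106.

El Gamal, A., & van der Meulen, E. C. (1981). A proof of Marton's coding theorem for the discrete memoryless broadcast channel. *IEEE Transactions on Information Theory*, *27*(1), 120–122.

Impagliazzo, R., & Paturi, R. (2001). On the complexity of k-SAT. *Journal of Computer and System Sciences*, *62*(2), 367–375.

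Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, *63*(4), 512–530.

Janson, S., Łuczak, T., & Ruciński, A. (2000). *Random Graphs*. Wiley.

Komarath, B., & Saurabh, N. (2020). On the complexity of detecting hazards. *Information Processing Letters*, *162*, 105980.

Lele, S. R., Dennis, B., & Lutscher, F. (2007). Data cloning: Easy maximum likelihood estimation for complex ecological models using Bayesian Markov chain Monte Carlo methods. *Ecology Letters*, *10*, 551–563.

Marton, K. (1979). A coding theorem for the discrete memoryless broadcast channel. *IEEE Transactions on Information Theory*, *25*(3), 306–311.

Morishita, S., & Sese, J. (2000). Traversing itemset lattices with statistical metric pruning. In *Proceedings of PODS*, pp. 226–236.

Nijssen, S., Guns, T., & De Raedt, L. (2009). Correlated itemset mining in ROC space: A constraint programming approach. In *Proceedings of KDD*.

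Park, J. D., & Darwiche, A. (2004). Complexity results and approximation strategies for MAP explanations. *Journal of Artificial Intelligence Research*, *21*, 101–133.

Toivonen, H. (1996). Sampling large databases for association rules. In *Proceedings of VLDB*, pp. 134–145.

Yuan, C., Lim, H., & Littman, M. L. (2011a). Most relevant explanation: Computational complexity and approximation methods. *Annals of Mathematics and Artificial Intelligence*, *61*, 159–183.

Yuan, C., Lim, H., & Lu, T.-C. (2011b). Most relevant explanation in Bayesian networks. *Journal of Artificial Intelligence Research*, *42*, 309–352.

Zhu, X., & Yuan, C. (2016). Exact algorithms for MRE inference. *Journal of Artificial Intelligence Research*, *55*, 653–683.

Zhu, X., & Yuan, C. (2017). Hierarchical beam search for solving most relevant explanation in Bayesian networks. *Journal of Applied Logic*, *22*, 3–13.
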